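# A One-Inequality Proof of the Unlearning Quality Guarantee Under Certified Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning can be evaluated by asking how well an adversary tells forgotten data from data that was never used. Tu, Hu and Ma formalized this as a game and proved that $(\epsilon,\delta)$-certified removal limits every adversary's advantage to $2\big(1-\frac{2-2\delta}{e^\epsilon+1}\big)$. Their proof optimizes over the errors of a hypothesis test, constructs two auxiliary adversaries, and combines them by a triangle inequality. We give a proof with none of these steps. It applies one of the two inequalities defining certified removal to a single event, whose probability under retraining is $1/2$. The result is the stronger bound $1-e^{-\epsilon}(1-2\delta)$, which we show is optimal for $\delta\le 1/2$. No external result is used.

## 1 Introduction

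*Machine unlearning* seeks to remove the influence of chosen training data from a model without retraining it. Its success can be established mathematically, through *certified removal* (Guo et al., 2020), or measured experimentally, through membership inference attacks. Tu, Hu and Ma (2025) connect the two approaches with the *unlearning sample inference game*. Their main theorem (Theorem 3.5 there) states that, against an $(\epsilon,\delta)$-certified removal algorithm $\mathrm{Ul}$, every adversary $\mathcal A$ satisfies

$$
\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le 2\tau,\qquad \tau:=1-\frac{2-2\delta}{e^\epsilon+1}. \tag{1}
$$

The original proof first converts certified removal into an additive guarantee: no test separates the unlearned model from the retrained one with advantage above $\tau$. It then applies this guarantee twice, once for forgotten data and once for unused data, and finishes with a separate theorem that retraining has advantage zero.

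In this work, we show that the conversion is unnecessary. Against retraining, an adversary is wrong exactly half of the time. Certified removal says directly that an event of probability $1/2$ under retraining cannot become too rare under unlearning. So the adversary must still be wrong often, and this already implies (1).

Our contributions are as follows:

- We give a self-contained proof of (1) for all parameters and all adversaries, including inefficient ones with any number of oracle queries.
- The same proof gives the bound $1-e^{-\epsilon}(1-2\delta)$. It also covers the zero grounding theorem and the *SWAP* test of Tu et al.
- We show by an explicit example that this bound is optimal. The example plays no part in the proof of (1).

## 2 Related work

### 2.1 Machine unlearning and its evaluation

Machine unlearning was introduced by Cao and Yang (2015), and certified removal by Guo et al. (2020). The game, its metric, and the observation that exchanging the forget and test sets neutralizes every attack on retraining are due to Tu et al. (2025). Our proof keeps their symmetry, in the form of an independence statement.

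Sarmasarkar et al. (2026) audit unlearning with a related experiment. For $\delta=0$, they pass through the retrained model to show that any two of their unlearned models are $(2\epsilon,0)$-indistinguishable. We never compare two unlearned models.

### 2.2 Bounds on attacks from privacy guarantees

The relevant arguments in differential privacy fall into two groups.

- **Testing-based**: Yeom et al. (2018) bound membership advantage by $e^\epsilon-1$ when $\delta=0$, and Erlingsson et al. (2019) by $1-e^{-\epsilon}(1-\delta)$. Humphries et al. (2023) obtain $\tau$ by adding the two error inequalities of Kairouz et al. (2015). Their addition can replace the optimization in the proof of Tu et al., which gives the shortest earlier route to (1) that we know. That route still needs the intermediate bound, both inequalities of certified removal, and the reduction from the game.
- **Baseline-based**: Balle et al. (2022) bound the success of a reconstruction attack in terms of the success achievable without the model. Kulynych et al. (2025) give a general bound of this kind for $f$-differential privacy. At baseline $1/2$, their formula gives the same constant as inequality (5) below. Che et al. (2026) note that such bounds need only one direction of the privacy guarantee. They also find the exact advantage $1-e^{-\epsilon}$ between datasets at distance two under pure differential privacy, which is our constant at $\delta=0$.

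Our argument belongs to the second group, and we claim no novelty for the baseline principle. What we add is that the unlearning sample inference game reduces to its simplest case, which takes a few lines to prove and determines the optimal guarantee for the game.

## 3 The guarantee under certified removal

### 3.1 Preliminaries

Let $\mathcal D$ be a finite dataset. A learning algorithm $\mathrm{Lr}$ maps a subset of $\mathcal D$ to a model. An unlearning algorithm $\mathrm{Ul}$ maps a model and a set to be forgotten to a new model. Both may be randomized. The reference method $\mathrm{Retrain}$, asked to forget $\mathcal F$ from a model trained on $\mathcal R\cup\mathcal F$, returns $\mathrm{Lr}(\mathcal R)$. All algorithms and sets of models are taken to be measurable.

**Definition 3.1** (Certified Removal; Guo et al., 2020, in the form used by Tu et al.). Let $\epsilon,\delta\ge0$. The algorithm $\mathrm{Ul}$ is *$(\epsilon,\delta)$-certified removal* if, for all disjoint $\mathcal R,\mathcal F\subseteq\mathcal D$ and every set $\mathcal W$ of models,

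$$
\Pr\big(\mathrm{Lr}(\mathcal R)\in\mathcal W\big)\le e^\epsilon\Pr\big(\mathrm{Ul}(\mathrm{Lr}(\mathcal R\cup\mathcal F),\mathcal F)\in\mathcal W\big)+\delta, \tag{2}
$$

and the same inequality holds with the two probabilities exchanged.

Our upper bound uses only (2).

### 3.2 Unlearning sample inference game

We recall the game of Tu et al. Its parameters are $\mathcal D$, a *sensitivity distribution* $\mathbb P_{\mathcal D}$ on $\mathcal D$, and an *unlearning portion* $\alpha$.

**Initialization.** Let $\mathcal S_\alpha$ consist of the ordered partitions $s=(\mathcal R,\mathcal F,\mathcal T)$ of $\mathcal D$ into retain, forget and test sets with $|\mathcal F|=|\mathcal T|$ and $|\mathcal F|/|\mathcal R\cup\mathcal F|=\alpha$. Draw $s\in\mathcal S_\alpha$ and $b\in\{0,1\}$ uniformly and independently, and put

$$
\mathcal X:=\begin{cases}\mathcal F&\text{if } b=0,\\ \mathcal T&\text{if } b=1.\end{cases}
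$$

An oracle returns independent samples from $\mathbb P_{\mathcal D}$ conditioned on $\mathcal X$. For the game to be defined, $\mathcal S_\alpha$ must be nonempty and each such $\mathcal X$ must have positive mass.

**Challenger Phase.** With fresh randomness, the challenger computes $m=\mathrm{Ul}(\mathrm{Lr}(\mathcal R\cup\mathcal F),\mathcal F)$.

**Adversary Phase.** Given $m$ and access to the oracle, a possibly randomized adversary $\mathcal A$ outputs a guess $\hat b\in\{0,1\}$.

We write $\Pr_{\mathrm{Ul}}$ for probability in this experiment, and $\Pr_{\mathrm{Retrain}}$ when the challenger retrains.

### 3.3 Advantage and Unlearning Quality

**Definition 3.2** (Advantage and Unlearning Quality; Tu et al., 2025). The *advantage* of $\mathcal A$ is

$$
\mathrm{Adv}(\mathcal A,\mathrm{Ul}):=\big|\Pr\nolimits_{\mathrm{Ul}}(\hat b=1\mid b=0)-\Pr\nolimits_{\mathrm{Ul}}(\hat b=1\mid b=1)\big|.
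$$

The *Unlearning Quality* is $\mathcal Q(\mathrm{Ul}):=1-\sup_{\mathcal A}\mathrm{Adv}(\mathcal A,\mathrm{Ul})$, where $\mathcal A$ ranges over efficient adversaries.

This is the original definition, with the average over $\mathcal S_\alpha$ absorbed into the probabilities.

**Theorem 3.3** (Guarantee Under Certified Removal). *Let $\epsilon,\delta\ge0$ and let $\mathrm{Ul}$ be $(\epsilon,\delta)$-certified removal. Every adversary $\mathcal A$, efficient or not, satisfies*

$$
\mathrm{Adv}(\mathcal A,\mathrm{Ul})\;\le\;1-e^{-\epsilon}(1-2\delta)\;\le\;2\Big(1-\frac{2-2\delta}{e^\epsilon+1}\Big).
$$

*Consequently, $\mathcal Q(\mathrm{Ul})\ge e^{-\epsilon}(1-2\delta)\ge\frac{4-4\delta}{e^\epsilon+1}-1$.*

The proof is in Appendix A.1. In brief, the rarer of the events "the guess is right" and "the guess is wrong" has probability $(1-\mathrm{Adv})/2$ under unlearning and $1/2$ under retraining. For this event, certified removal reads

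$$
\frac12\le e^\epsilon\cdot\frac{1-\mathrm{Adv}(\mathcal A,\mathrm{Ul})}{2}+\delta .
$$

**Zero Grounding.** Retraining is $(0,0)$-certified removal. Thus the theorem contains the statement $\mathcal Q(\mathrm{Retrain})=1$, which Tu et al. prove separately.

**Optimality.** The original lower bound on $\mathcal Q$ is vacuous once $e^\epsilon\ge3-4\delta$, whereas the new one is positive for every $\epsilon$ when $\delta<1/2$. At $\epsilon=1$ and $\delta=0$, the two bounds are about $0.076$ and $0.368$. No further improvement is possible.

**Proposition 3.4** (Tightness). *Fix a game in which $\mathbb P_{\mathcal D}$ has full support, and let $\epsilon\ge0$ and $0\le\delta\le1/2$. There are a learning algorithm and an $(\epsilon,\delta)$-certified removal algorithm for which the supremum of the advantage over all adversaries equals $1-e^{-\epsilon}(1-2\delta)$. If the forget sets have size one, an efficient adversary attains this value with one oracle query.*

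The proof is in Appendix A.2.

**Remark 3.5** (The Cost of the Additive Conversion). The intermediate bound in the original proof says precisely that $\mathrm{Ul}$ is $(0,\tau)$-certified removal. By Proposition 3.4, this information alone cannot give a bound below $\min\{1,2\tau\}$. The step that our proof omits is therefore the one at which the original loses strength.

### 3.4 *SWAP* test

The *SWAP* test of Tu et al. draws $s$ uniformly from a single pair $\{(\mathcal R,\mathcal F,\mathcal T),(\mathcal R,\mathcal T,\mathcal F)\}$. The proof of Theorem 3.3 uses only one property of the distribution of $s$: exchanging $\mathcal F$ and $\mathcal T$ preserves the probability of a split. The theorem therefore holds, with the same proof, for the *SWAP* test and for every other distribution on splits with this symmetry.

## 4 Conclusion

The guarantee of Tu, Hu and Ma follows from one application of certified removal to an event of probability one half. This avoids the auxiliary testing problem and its reductions, needs only half of the definition, and gives the optimal bound $\mathcal Q\ge e^{-\epsilon}(1-2\delta)$.

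## A Omitted details from Section 3

### A.1 Proof of Theorem 3.3

*Proof.* Put $p_i=\Pr_{\mathrm{Ul}}(\hat b=1\mid b=i)$. Under $\mathrm{Ul}$, the events $\{\hat b=b\}$ and $\{\hat b\ne b\}$ have probabilities $\frac12\big(1\pm(p_1-p_0)\big)$. So one of them, which we call $E$, satisfies

$$
\Pr\nolimits_{\mathrm{Ul}}(E)=\frac{1-\mathrm{Adv}(\mathcal A,\mathrm{Ul})}2. \tag{3}
$$

Each value of $(\mathcal R,\mathcal X)$ arises from exactly two equally likely pairs $(s,b)$: either $\mathcal X$ is the forget set and $b=0$, or $\mathcal X$ is the test set and $b=1$. Hence $b$ is independent of $(\mathcal R,\mathcal X)$. Under retraining, the model and the oracle's answers are generated from $(\mathcal R,\mathcal X)$ and fresh randomness alone. Thus $\hat b$ is independent of the fair bit $b$, and

$$
\Pr\nolimits_{\mathrm{Retrain}}(E)=\frac12. \tag{4}
$$

Now fix $s$, $b$, the adversary's coins, and the whole sequence of oracle answers. These have the same joint law in both experiments, and given $s$ they are independent of the model. Once they are fixed, $E$ has the form $\{m\in\mathcal W\}$, so (2) applies. Averaging over what was fixed gives

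$$
\frac12=\Pr\nolimits_{\mathrm{Retrain}}(E)\le e^\epsilon\Pr\nolimits_{\mathrm{Ul}}(E)+\delta. \tag{5}
$$

Substitute (3) and rearrange. Since $e^\epsilon-1+2\delta\ge0$ and $e^\epsilon\ge(e^\epsilon+1)/2$, we obtain

$$
\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le1-e^{-\epsilon}(1-2\delta)=\frac{e^\epsilon-1+2\delta}{e^\epsilon}\le\frac{2(e^\epsilon-1+2\delta)}{e^\epsilon+1}=2\Big(1-\frac{2-2\delta}{e^\epsilon+1}\Big).
$$

Taking the supremum over adversaries gives the bounds on $\mathcal Q$. $\square$

### A.2 Proof of Proposition 3.4

*Proof.* The construction is randomized response on one bit. Put $q=e^{-\epsilon}(\frac12-\delta)\in[0,\frac12]$. Order $\mathcal D$, and for $\mathcal R\ne\mathcal D$ let $x_{\mathcal R}$ be the first element of $\mathcal D\setminus\mathcal R$. A model is a pair consisting of a subset of $\mathcal D$ and a bit. For black-box access, regard it as the constant function returning that pair.

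- On input $S$, the algorithm $\mathrm{Lr}$ returns $S$ together with a fair bit.
- Given a model with first coordinate $S$ and a set $\mathcal F$, the algorithm $\mathrm{Ul}$ sets $\mathcal R=S\setminus\mathcal F$ and $t=\mathbf 1[x_{\mathcal R}\in\mathcal F]$, with $t=0$ if $\mathcal R=\mathcal D$. It returns $(\mathcal R,t\oplus z)$, where $z$ is a fresh bit with $\Pr(z=1)=q$.

We first check certified removal. For any disjoint $\mathcal R$ and $\mathcal F$, the retrained and unlearned models both lie in $\{\mathcal R\}\times\{0,1\}$. The former has masses $\frac12,\frac12$, and the latter has masses $q,1-q$ in some order. As $q\le\frac12\le1-q$, only two inequalities need checking:

$$
e^\epsilon q+\delta=\frac12,
\qquad
\frac{e^\epsilon}2+\delta-(1-q)=(\cosh\epsilon-1)+\delta(1-e^{-\epsilon})\ge0 .
$$

Next, we construct the adversary. Given the model $(\mathcal R,c)$, the adversary $\mathcal A_N$ makes $N$ oracle queries. It sets $h=1$ if some answer equals $x_{\mathcal R}$ and $h=0$ otherwise, and it outputs $\hat b=h\oplus c$.

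The point $x_{\mathcal R}$ lies in exactly one of $\mathcal F$ and $\mathcal T$, so $\mathbf 1[x_{\mathcal R}\in\mathcal X]=t\oplus b$. Whenever $h$ equals this indicator, we have $\hat b=b\oplus z$. They differ only if $x_{\mathcal R}\in\mathcal X$ and all $N$ samples miss it. This has probability at most $(1-\rho)^N$, where $\rho=\min_{x\in\mathcal D}\mathbb P_{\mathcal D}(x)>0$. Therefore

$$
\mathrm{Adv}(\mathcal A_N,\mathrm{Ul})\ge1-2\Pr\nolimits_{\mathrm{Ul}}(\hat b\ne b)\ge1-2q-2(1-\rho)^N .
$$

As $N\to\infty$, the right side tends to $1-2q=1-e^{-\epsilon}(1-2\delta)$, which matches the upper bound of Theorem 3.3. If $|\mathcal F|=1$, one query reveals $\mathcal X$, so $\hat b=b\oplus z$ always and $\mathcal A_1$ attains the bound. $\square$
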